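# REVERSIBLE BLOW-UP AND A CRITICAL EXPONENT FOR PARABOLIC CONTROL PROBLEMS WITH MEASURE DATA IN DIMENSIONS $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_ty-\Delta y=|y|^{\lambda-1}y+u$ in a bounded domain of $\mathbb R^n$, $n\ge4$. The control $u(t)$ is a signed measure whose variation on balls of radius $r$ is $O(r^d)$, uniformly in time, where $1\le d<n/2$. The exponent $\lambda$ is Sobolev subcritical and lies in the range of well-posedness. We show that these conditions guarantee neither a priori bounds nor the existence of optimal controls with final observation. Both hold if $\lambda<(n-d+1)/(n-d-1)$, and both can fail if $\lambda$ exceeds this number. In the latter case some control produces type II blow-up, while arbitrarily close controls steer the state back to zero. For $n/(n-2)<\lambda<(n+2)/(n-2)$ we also show that lower order terms $b(x,t)(1+|y|^\theta)$ with bounded $b$ preserve the a priori bounds if and only if $\theta\le(\lambda+1)/2$.

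## 1. Introduction

In [4], Amann and Quittner used their theory of parabolic equations involving measures [2] to obtain optimal controls for state problems such as

$$
\left.\begin{aligned}
\partial_ty-\Delta y&=|y|^{\lambda-1}y+u&&\text{in }Q,\\
y&=0&&\text{on }\Sigma,\\
y(\cdot,0)&=y^0&&\text{in }\Omega.
\end{aligned}\right\}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a smooth bounded domain, $J:=[0,T]$, $Q:=\Omega\times J$ and $\Sigma:=\partial\Omega\times J$. We take $y^0\in L_\infty(\Omega)$.

Solutions of (1.1) may blow up. The general existence theorem of [4] compensates for this by requiring the cost to be coercive with respect to the whole trajectory. This excludes problems with final observation,

$$
\text{minimize }\ \mathbb J\big(y(u)(T),u\big)\ \text{ over }u\in\mathbb U^G_{\rm ad},\tag{1.2}
$$

where $\mathbb U^G_{\rm ad}$ is the set of admissible controls whose states exist on all of $J$. Such problems go back to J.-L. Lions [11]. To solve them one needs to know that blow-up is irreversible: a state which has become very large cannot be brought back by a control of moderate size.

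For $u\in L_r(J,L_2)$, $r\ge2$, estimates of this kind were derived in [3] by energy methods. If $u$ is a measure, the energy is in general infinite. This obstacle is pointed out in [4, Section 5], and (1.2) is solved in [4] only in special situations. These are time independent measures for which the stationary problem is solvable, solutions increasing in time, and control by the initial data.

The aim of this paper is to determine when blow-up is irreversible for time dependent signed measures. Given $d\in[0,n)$, let $\mathbb U_d$ be the space of bounded Radon measures on $Q$ such that

$$
\|u\|_{\mathbb U_d}:=\sup\frac{|u|(B_r(x)\times I)}{r^d\,|I|}<\infty,
$$

where the supremum is taken over all balls and all intervals $I\subset J$ of positive length. This space contains the bounded densities on fixed or moving $d$-dimensional manifolds of uniformly bounded geometry. The case $d=1$ includes heating wires.

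Two restrictions on $\lambda$ are to be expected, and we impose them throughout:

$$
1<\lambda<\lambda_S:=\frac{n+2}{(n-2)_+},\qquad \lambda<\frac{n-d}{(n-d-2)_+}.\tag{1.3}
$$

The first is the condition under which the uncontrolled equation has a priori bounds [16], [17]. The second is the well-posedness condition [4, (4.5)] for bounded densities. It says that the control disappears when one rescales around a singularity, so one might expect (1.3) to be sufficient. We show that it is not, and that the decisive exponent is

$$
\lambda_d:=\frac{n-d+1}{(n-d-1)_+}.
$$

Our results, under assumption (1.3), are the following.

**(A)** Let $\lambda<\lambda_d$ and $\lambda<3$ (the latter is automatic if $n\ge4$). Then solutions of (1.1) satisfy an a priori bound (Theorem 3.3), and (1.2) is solvable under the usual hypotheses on $\mathbb J$ and $\mathbb U_{\rm ad}$ (Theorem 4.2).

**(B)** Let $n\ge4$, $\lambda>\max\{\lambda_d,n/(n-2)\}$ and $y^0=0$. Then there are controls $u_\varepsilon$, converging in the norm of $\mathbb U_d$, whose states become arbitrarily large and then return exactly to zero. The state of the limit control blows up, and the rate can be an arbitrarily high power (Theorem 5.3). Problem (1.2) may have no solution, although $\mathbb J$ and $\mathbb U_{\rm ad}$ are convex and satisfy all hypotheses used in (A) (Theorem 5.4). The same happens for controls in suitable spaces $C(J,L_q)$.

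Since $\lambda_1=n/(n-2)$, the number $\lambda_d$ is the exact threshold whenever $n\ge4$ and $1\le d<n/2$. In this range it is strictly smaller than both bounds in (1.3). If $d\ge n/2$, then $\lambda_d\ge\lambda_S$. The cases left open, which include $\lambda=\lambda_d$, are listed in Remarks 6.2.

Section 6 deals with the equation

$$
\partial_tv-\Delta v=|v|^{\lambda-1}v+b(x,t)(1+|v|^\theta),\qquad b\in L_\infty(Q),\quad 0\le\theta<\lambda,\tag{1.4}
$$

which involves no singular data.

**(C)** Let $n\ge4$ and $n/(n-2)<\lambda<\lambda_S$. Then the Dirichlet problem for (1.4) has a priori bounds, uniform on bounded sets of coefficients $b$, if and only if $\theta\le(\lambda+1)/2$. For larger $\theta$, type II blow-up occurs for some $b$ (Theorem 6.1).

Recall that blow-up at time $t_0$ is of type I if $(t_0-t)^{1/(\lambda-1)}\|y(t)\|_\infty$ stays bounded, and of type II otherwise. For $u=0$ and $\lambda<\lambda_S$, all blow-up is of type I. This is due to Giga and Kohn [7] and Giga, Matsui and Sasayama [8] in convex domains, and to Miura, Takahashi and Zhanpeisov [13] in general. See [19] and its references for type II blow-up when $\lambda\ge\lambda_S$. For nonnegative solutions, the rescaling method of [15], combined with the Liouville theorem of [18], is insensitive to lower order terms. Results (B) and (C) show that the estimates for sign-changing solutions do not have this stability.

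The examples are explicit up to one stationary profile. This is a helical solution of the Lane–Emden equation, of the type found for $n=3$ by Agudelo, Kübler and Weth [1]. We let its frequency $k$ vary slowly along the axis. The resulting error, which is our control, is smaller than the nonlinearity by almost a factor $1/k$.

The difficulty is to make $k$ infinite in finite time. The helix must acquire infinitely many turns, and feeding them in by rotating one end requires an unbounded control. We create the turns at the center instead, by means of Dirac's belt trick (cf. [14]). This uses three directions transversal to the axis, whence $n\ge4$.

## 2. Preliminaries

We write $f(\xi):=|\xi|^{\lambda-1}\xi$, $L_q:=L_q(\Omega)$, and $\vee,\wedge$ for maximum and minimum. The dual exponent of $b$ is $b'$, and $w^*$ refers to the weak-star topology of $\mathcal M(Q)=C_0(Q)'$. We set

$$
\beta:=\frac2{\lambda-1},\qquad \sigma:=n-d .
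$$

Then $\lambda\beta=\beta+2$, and (1.3) reads

$$
n/2<\beta+1,\qquad \sigma<\beta+2.\tag{2.1}
$$

The conditions $\lambda<\lambda_d$, $\lambda<3$ and $\lambda>n/(n-2)$ are equivalent to $\sigma<\beta+1$, $2<\beta+1$ and $\beta+1<n-1$, respectively. Constants may depend on $\Omega$ and on the exponents without mention.

Let $\mathcal M_d$ be the space of Radon measures on $\Omega$ with

$$
\|\nu\|_{\mathcal M_d}:=\sup_{x,r}r^{-d}|\nu|(B_r(x))<\infty .
$$

By disintegration, each $u\in\mathbb U_d$ has the form $u(t)\,dt$, with $\|u(t)\|_{\mathcal M_d}\le\|u\|_{\mathbb U_d}$ for a.a. $t$. Controls are extended by zero for $t>T$.

For $1\le a<\infty$, let $E_a$ be the Morrey space with norm $\|\varphi\|_{E_a}:=\||\varphi|^a\|_{\mathcal M_d}^{1/a}$, and put $E_\infty:=L_\infty$. Then $E_b\hookrightarrow E_a\hookrightarrow L_a$ for $a\le b$, and $E_a=L_a$ if $d=0$.

The Dirichlet heat semigroup satisfies the well-known estimates (cf. [9])

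$$
\|e^{t\Delta}\nu\|_{E_b}\le Ct^{-\sigma/(2b')}\|\nu\|_{\mathcal M_d},\qquad
\|e^{t\Delta}\varphi\|_{E_b}\le Ct^{-\frac\sigma2(\frac1a-\frac1b)}\|\varphi\|_{E_a}\tag{2.2}
$$

for $t>0$ and $1\le a\le b\le\infty$. Indeed, the Gaussian bound gives the first estimate for $b=1$ and $b=\infty$, hence for all $b$. The second follows from $|e^{t\Delta}\varphi|^a\le e^{t\Delta}|\varphi|^a$.

For $\Lambda\ge0$ put

$$
S_\Lambda\nu(t):=\int_0^te^{-\Lambda(t-s)}e^{(t-s)\Delta}\nu(s)\,ds,\qquad S:=S_0 .
$$

If $1<b<\infty$ and $\sigma<2b'$, then (2.2) yields

$$
\|S_\Lambda\nu(t)\|_{E_b}\le C\,(t\wedge\Lambda^{-1})^{1-\sigma/(2b')}\|\nu\|_{\mathbb U_d}.\tag{2.3}
$$

**Lemma 2.1.** *Closed balls of $\mathbb U_d$ are sequentially $w^*$-compact. Suppose that $1<b<\infty$, $\sigma<2b'$, and that $(\nu_j)$ is bounded in $\mathbb U_d$ and $w^*$-convergent to $\nu$. Then $S_\Lambda\nu_j(t)\to S_\Lambda\nu(t)$ in $L_b$ for every $t\in J$, and $S_\Lambda\nu_j\to S_\Lambda\nu$ in $L_b(Q)$.*

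*Proof.* The first assertion holds because the variation on an open set is $w^*$-lower semicontinuous.

Fix $t$. Multiply the kernel of $S_\Lambda$ by a continuous cut-off which vanishes for $t-s\le\delta$ and equals $1$ for $t-s\ge2\delta$. For each $x$, the new kernel belongs to $C_0(Q)$, and it is bounded uniformly in $x$. The modified integrals therefore converge pointwise and boundedly, hence in $L_b$. By (2.2), the remainders are $O(\delta^{1-\sigma/(2b')})$ in $L_b$, uniformly in $j$. Convergence in $L_b(Q)$ follows from (2.3) and dominated convergence. $\square$

Let $Y_\tau$ be the space of measurable functions on $\Omega\times[0,\tau]$ with $\sup_t\|y(t)\|_{E_\lambda}<\infty$. A **solution** of (1.1) on $[0,\tau]$ is a function $y\in Y_\tau$ with

$$
y(t)=e^{t\Delta}y^0+S\big(f(y)+u\big)(t),\qquad 0\le t\le\tau .
$$

By Hölder's inequality, $f:E_\lambda\to\mathcal M_d$ is Lipschitz continuous on bounded sets. Since $2\lambda'=\beta+2>\sigma$, estimate (2.3) applies with $b=\lambda$. The contraction principle thus gives local existence and uniqueness for any initial value in $E_\lambda$. We obtain a unique maximal solution $y(u)$ on an interval $[0,t(u))$, where $0<t(u)\le\infty$. It is called **global** if $t(u)>T$.

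The next lemma holds for every $d\in[0,n)$, independently of (2.1).

**Lemma 2.2.** *Let $a\ge\lambda$, $a\beta>\sigma$ and $\tau\le T$. Suppose that $v=e^{t\Delta}v^0+SF$ on $[0,\tau]$, where*

$$
|F|\le K(1+|v|^\lambda),\qquad \|v^0\|_\infty\le K,\qquad \sup_t\|v(t)\|_{E_a}\le K .
$$

*Then $\|v(t)\|_\infty\le C(K,T)$ on $[0,\tau]$.*

*Proof.* Fix $\kappa$ with $0<\kappa<2/\sigma-(\lambda-1)/a$. A bound for $v$ in $E_{a_1}$, $a_1\ge a$, gives a bound for $F$ in $E_{a_1/\lambda}$. Define $b$ by $1/b=(1/a_1-\kappa)_+$. Then $\lambda/a_1-1/b<2/\sigma$, so (2.2) gives a bound for $v$ in $E_b$. Finitely many steps lead to $b=\infty$. $\square$

## 3. A priori estimates

### Bounded solutions of perturbed problems

We first consider

$$
\partial_tv-\Delta v=f(v)+g\ \text{ in }\Omega\times(0,\tau),\qquad v=0\ \text{ on }\partial\Omega\times(0,\tau).\tag{3.1}
$$

For $g=0$, the next proposition is due to Quittner [16], [17], who extended the work of Cazenave and Lions [6]. We need time dependent perturbations of a precise growth, so we include a proof. Its first step is the usual blow-up argument (cf. [10]). The other steps use truncations in place of the bootstrap of [16].

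**Proposition 3.1.** *Let $1<\lambda<\lambda_S$ and $0<\delta<\tau\le T$. Let $v$ be a bounded solution of* (3.1) *with*

$$
\|v(0)\|_\infty\le K,\qquad |g|\le K\big(1+|v|^{(\lambda+1)/2}\big).
$$

*Then $\|v(t)\|_\infty\le C(K,T,\delta)$ for $0\le t\le\tau-\delta$.*

*Proof.* The right-hand side of (3.1) is bounded, so $v$ is a strong solution for $t>0$. This justifies the computations below. Put

$$
P:=\int_\Omega|v|^{\lambda+1},\qquad m:=\tfrac12\|v\|_2^2,\qquad \mathcal E:=\tfrac12\|\nabla v\|_2^2-\frac P{\lambda+1}.
$$

Since $\|v(t)\|_\infty\le K+C\int_0^t(1+\|v\|_\infty^\lambda)$, there is $t_*=t_*(K)>0$ such that $\|v(t)\|_\infty\le K+1$ for $t\le2t_*\wedge\tau$. We may thus assume $t_2:=\tau-\delta>2t_*$. Testing (3.1) with $v$, we find $t_1\in(0,t_*)$ with $\mathcal E(t_1)\le C$. Set $I:=[t_1,t_2]$.

*Step 1.* Testing with $\partial_tv$ and with $v$, and using Young's inequality, we get

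$$
\mathcal E'\le-\tfrac12\|\partial_tv\|_2^2+C_1(1+P),\qquad m'\ge-2\mathcal E+c_0P-C_1,\tag{3.2}
$$

where $c_0:=(\lambda-1)/(2\lambda+2)$. Let $\kappa:=(C_1+1)/c_0$ and $H:=\mathcal E-\kappa m+C_2$. Since $2\kappa^2m\le P+C$, a sufficiently large $C_2$ gives

$$
H'\le2\kappa H-\tfrac12\|\partial_tv\|_2^2.\tag{3.3}
$$

By (3.2) and Hölder's inequality, we also have $m'\ge-2H+cm^{(\lambda+1)/2}-C$.

Suppose that $H(t_2)\le-L$ with $L$ large. Then (3.3) implies $H\le-L$ on $[t_2,\tau]$, hence $m'\ge L+cm^{(\lambda+1)/2}$ there. Consequently

$$
\delta\le\int_0^\infty\frac{dz}{L+cz^{(\lambda+1)/2}},
$$

which is false for large $L$. Thus $H(t_2)\ge-C$. Integrating (3.3), we bound first $\int_I\|\partial_tv\|_2^2$, then $m$, and then $\mathcal E$:

$$
\int_I\|\partial_tv\|_2^2\,dt\le C,\qquad m\le C\ \text{ and }\ \mathcal E\le C\ \text{ on }I.\tag{3.4}
$$

*Step 2.* We claim that, for a.a. $t\in I$ and all $h>0$,

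$$
P\le C\Big(1+h^{1-\lambda}\|\partial_tv\|_2^2+\int_{\{|v|\le h\}}|v|^{\lambda+1}\Big).\tag{3.5}
$$

By (3.2) and (3.4), $c_0P\le C+\int v\,\partial_tv$. Let $L\ge1$ and let $\bar v$ be the truncation of $v$ at the levels $\pm h/L$. Since $\int\bar v\Delta v\le0$, the equation gives

$$
\int\bar v\,\partial_tv\le C\int|\bar v|(1+|v|^\lambda)\le C+C\int_{\{|v|\le h\}}|v|^{\lambda+1}+\frac CLP,
$$

with $C$ independent of $L$. Moreover,

$$
\int(v-\bar v)\,\partial_tv\le\big((h/L)^{1-\lambda}P\big)^{1/2}\|\partial_tv\|_2 .
$$

Fixing $L$ large and applying Young's inequality, we obtain (3.5).

*Step 3.* Fix $\varepsilon\in(0,\lambda-1)$ and put $q:=\lambda+1-\varepsilon>2$. Define

$$
\omega(h,t):=\|(|v(t)|-h)_+\|_2,\qquad \Xi:=\sup_{h>0,\ t\in I}h^{q-2}\omega(h,t)^2 .
$$

The number $\Xi$ is finite because $v$ is bounded. Chebyshev's inequality gives $|\{|v(t)|>2h\}|\le\Xi h^{-q}$. Hence the integral in (3.5) is at most $C\,\Xi h^\varepsilon$.

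Choose $h_0\ge1$ with $h_0^{1-\lambda}\le t_*$. Given $h\ge h_0$ and $t\in I$, take an interval $I'\subset I$ of length $h^{1-\lambda}$ containing $t$. For $s\in I'$, (3.4) yields

$$
\omega(h,t)^2\le2\omega(h,s)^2+2\|v(t)-v(s)\|_2^2\le2h^{1-\lambda}\big(P(s)+C\big).
$$

We average over $s\in I'$ and use (3.5) at the level $\eta h$, where $0<\eta<1$. By (3.4), the result is

$$
h^{q-2}\omega(h,t)^2\le Ch^{-\varepsilon}\big(\eta^{1-\lambda}+\Xi\,\eta^\varepsilon h^\varepsilon\big)\le C\eta^{1-\lambda}+C\eta^\varepsilon\,\Xi,
$$

with $C$ independent of $\eta$. For $h\le h_0$, the left-hand side is bounded by (3.4). Choosing $\eta$ small, we conclude that $\Xi\le C$.

Since $\varepsilon$ is arbitrary, $\|v(t)\|_a\le C(a)$ on $[0,t_2]$ for each $a<\lambda+1$. As $(\lambda+1)\beta>n$, we can take $a\ge\lambda$ with $a\beta>n$. Lemma 2.2 with $d=0$ completes the proof. $\square$

### Measures as lower order terms

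The next lemma exchanges a singular control for a pointwise perturbation of the nonlinearity.

**Lemma 3.2.** *Assume $\sigma\vee2<\theta\beta<\beta+2$ and $\|u\|_{\mathbb U_d}\le K$. Then $y(u)=v+w$ on $J\cap[0,t(u))$, where $\|w(t)\|_{E_\lambda}\le C$ and $v(0)=y^0$. For every positive $\tau$ in this interval, $v$ is a bounded solution of* (3.1)*, and*

$$
|g|\le C(K)\,(1+|v|^\theta).
$$

*Proof.* Define $\mu$ by $2\mu'=\theta\beta$. Then

$$
\lambda<\mu<\infty,\qquad \sigma<2\mu',\qquad (\lambda-1)\mu'=\theta .
$$

By (2.3), we can fix $\Lambda=\Lambda(K)$ such that $\|S_\Lambda\nu(t)\|_{E_\mu}\le1$ whenever $\|\nu\|_{\mathbb U_d}\le K+1$.

Extend $y:=y(u)$ by zero to $Q$ if necessary. For $w\in L_\mu(Q)$ put

$$
h(w):=f(y)-f(y-w)+\Lambda w,\qquad F(w):=\big(-|w|^\mu\big)\vee\big(h(w)\wedge|w|^\mu\big).
$$

The map $F$ is a Nemytskii operator with $|F(w)|\le|w|^\mu$, so it is continuous from $L_\mu(Q)$ to $L_1(Q)$. The set

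$$
\mathbb B:=\{w\in L_\mu(Q):\||w|^\mu\|_{\mathbb U_d}\le1\}
$$

is closed and convex, and $w\mapsto S_\Lambda(u+F(w))$ maps it into itself. By Lemma 2.1, this map is continuous and has relatively compact range. Schauder's theorem provides a fixed point $w$, and $\|w(t)\|_{E_\mu}\le1$ for all $t\in J$.

We have $w=S(u+F(w)-\Lambda w)$. Hence $v:=y-w$ satisfies

$$
v=e^{t\Delta}y^0+S\big(f(v)+g\big),\qquad g:=h(w)-F(w).
$$

Young's inequality gives

$$
|h(w)|\le C|v|^{\lambda-1}|w|+C|w|^\lambda+\Lambda|w|\le|w|^\mu+C(K)(1+|v|^\theta).
$$

Since $|g|=(|h(w)|-|w|^\mu)_+$, the bound for $g$ follows. Finally, $v\in Y_\tau$ and $\theta<\lambda$, so $v$ is bounded on $\Omega\times[0,\tau]$ by Lemma 2.2 with $a=\lambda$. $\square$

**Theorem 3.3.** *Assume* (1.3) *and $\lambda<\lambda_d\wedge3$. Let $\|y^0\|_\infty\le K$, $\|u\|_{\mathbb U_d}\le K$ and $\delta>0$. Then*

$$
\|y(u)(t)\|_{E_\lambda}\le C(K,T,\delta)\qquad\text{whenever }t\in J\text{ and }t+\delta<t(u).\tag{3.6}
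$$

*Proof.* Let $\theta:=(\lambda+1)/2$. Then $\theta\beta=\beta+1>\sigma\vee2$. Apply Lemma 3.2 and Proposition 3.1 with $T$ replaced by $T+\delta$ and with $\tau=t+\delta$. $\square$

## 4. Existence of optimal controls

In this section we assume (1.3) and $\lambda<\lambda_d\wedge3$.

**Lemma 4.1.** *Let $(u_j)$ be bounded in $\mathbb U_d$ and $w^*$-convergent to $u$, and let $0<\tau<\liminf t(u_j)$. Then $t(u)>\tau$ and, along a subsequence, $y(u_j)(\tau)\to y(u)(\tau)$ in $L_\lambda$.*

*Proof.* Enlarging $T$, we may assume $\tau\le T$. By Theorem 3.3, the functions $y_j:=y(u_j)$ are bounded in $Y_\tau$ for large $j$. Hence a subsequence of $f(y_j)1_{[0,\tau]}$ has a $w^*$-limit $\nu\in\mathbb U_d$. Put $y:=e^{t\Delta}y^0+S(\nu+u)$.

By Lemma 2.1, $y_j\to y$ in $L_\lambda(\Omega\times(0,\tau))$ and $y_j(\tau)\to y(\tau)$ in $L_\lambda$. Thus $\nu=f(y)$ on $[0,\tau]$, and $y\in Y_\tau$ solves (1.1). $\square$

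Let $X$ be either $E_\lambda$, or $L_q$ with $q\ge1$ and $q>n(\lambda-1)/2$. We put $\|\varphi\|_X:=\infty$ for $\varphi\notin X$. We assume that

$$
\mathbb U_{\rm ad}\subset\mathbb U_d\ \text{ is bounded and sequentially }w^*\text{-closed},\tag{4.1}
$$

that

$$
\mathbb J:L_\lambda\times(\mathbb U_{\rm ad},w^*)\to\mathbb R\cup\{\infty\}\ \text{ is sequentially lower semicontinuous},\tag{4.2}
$$

and that, for some $c_1,c_2>0$,

$$
\mathbb U^G_{\rm ad}\ne\emptyset,\qquad \mathbb J(\varphi,u)\ge c_1\|\varphi\|_X-c_2.\tag{4.3}
$$

**Theorem 4.2.** *Assume* (1.3), *$\lambda<\lambda_d\wedge3$ and* (4.1).

(i) *If* (4.2) *and* (4.3) *hold, then problem* (1.2) *has a solution.*

(ii) *The existence time $t(\cdot)$ is sequentially $w^*$-upper semicontinuous on $\mathbb U_{\rm ad}$. In particular, it attains its supremum if $\mathbb U_{\rm ad}\ne\emptyset$.*

*Proof.* Part (ii) follows from Lemmas 4.1 and 2.1.

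For (i), we may assume that the infimum is finite. Let $(u_j)$ be a minimizing sequence with $w^*$-limit $u\in\mathbb U_{\rm ad}$. By (4.3), we may assume that the functions $\varphi_j:=y(u_j)(T)\in E_\lambda$ are bounded in $X$.

We continue the solutions beyond $T$ by an argument of Weissler [20]. Let $z(t):=e^{t\Delta}|\varphi_j|$. Then $\|z(t)\|_\infty^{\lambda-1}\le Ct^{-\kappa}$, where $\kappa=\sigma/(\beta+2)$ if $X=E_\lambda$ and $\kappa=n/(q\beta)$ if $X=L_q$. In both cases $\kappa<1$. Hence there is $\delta>0$, independent of $j$, such that

$$
S(z^\lambda)(t)\le z(t)\int_0^\delta\|z(s)\|_\infty^{\lambda-1}ds\le\frac{z(t)}{\lambda2^\lambda},\qquad 0\le t\le\delta .
$$

It follows that $y\mapsto e^{t\Delta}\varphi_j+Sf(y)$ is a contraction of the set $\{|y|\le2z\}\subset Y_\delta$ with respect to the supremum norm weighted by $1/z$. Therefore $t(u_j)>T+\delta$.

Lemma 4.1 now shows that $u\in\mathbb U^G_{\rm ad}$ and that $\varphi_j\to y(u)(T)$ in $L_\lambda$ along a subsequence. By (4.2), $u$ is optimal. $\square$

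## 5. Reversible blow-up and nonexistence

In this section $n\ge4$. We choose coordinates so that $0\in\Omega$ and write $x=(s,x')\in\mathbb R\times\mathbb R^{n-1}$. For $\xi\in\mathbb R^{n-1}$ we set

$$
A\xi:=(-\xi_2,\xi_1,0,\dots,0),\qquad Z:=A\xi\cdot\nabla .
$$

Thus $e^{sA}$ is the rotation of the $(\xi_1,\xi_2)$-plane through the angle $s$, and $Z$ is the corresponding angular derivative.

### A helical steady state

The following lemma is a higher dimensional version of an existence result in [1].

**Lemma 5.1.** *Let $1<\lambda<\lambda_S$. There is a nonzero $\Phi\in C^2(\mathbb R^{n-1})$ such that*

$$
\Delta\Phi+Z^2\Phi+f(\Phi)=0,\qquad |\Phi|+|\nabla\Phi|+|D^2\Phi|\le Ce^{-|\xi|/2}.\tag{5.1}
$$

*Proof.* Let $\mathcal H$ consist of all $\varphi\in W^1_2(\mathbb R^{n-1})$ which are odd in $\xi_2$ and satisfy $Z\varphi\in L_2(\mathbb R^{n-1})$. These functions have mean zero on the orbits of $e^{sA}$, so Wirtinger's inequality gives $\|\varphi\|_2\le\|Z\varphi\|_2$. Hence $\mathcal H$ is a Hilbert space with $\|\varphi\|_{\mathcal H}^2:=\|\nabla\varphi\|_2^2+\|Z\varphi\|_2^2$. The exponent $\lambda+1$ is subcritical in dimension $n-1$, so

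$$
c_*:=\inf\{\|\varphi\|_{\mathcal H}^2:\varphi\in\mathcal H,\ \|\varphi\|_{\lambda+1}=1\}>0 .
$$

Let $(\varphi_j)$ be a minimizing sequence. It is bounded in $W_2^1$ and does not tend to zero in $L_{\lambda+1}$. By P.-L. Lions' lemma [12, Lemma I.1], after passing to a subsequence, there are points $\xi^j$ with $\int_{B_1(\xi^j)}\varphi_j^2\ge c>0$.

Let $r_j:=|(\xi^j_1,\xi^j_2)|$. If $r_j\ge2$, then $B_1(\xi^j)$ meets each orbit in an arc of angle at most $C/r_j$. On almost every orbit, $\max\varphi_j^2$ is bounded by a constant times the angular integral of $|Z\varphi_j|^2$. Therefore

$$
c\le\int_{B_1(\xi^j)}\varphi_j^2\le\frac C{r_j}\|Z\varphi_j\|_2^2,
$$

and $(r_j)$ is bounded. After translations in $(\xi_3,\dots,\xi_{n-1})$, a subsequence of $(\varphi_j)$ converges weakly in $\mathcal H$ and a.e. to some $\varphi\ne0$.

Put $\ell:=\|\varphi\|_{\lambda+1}^{\lambda+1}\in(0,1]$. The Brezis–Lieb lemma [5] gives $\|\varphi_j-\varphi\|_{\lambda+1}^{\lambda+1}\to1-\ell$. Hence

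$$
c_*\ge c_*\big(\ell^{2/(\lambda+1)}+(1-\ell)^{2/(\lambda+1)}\big).
$$

Thus $\ell=1$ and $\varphi$ is a minimizer. A multiple $\Phi$ of $\varphi$ satisfies the weak form of the equation in (5.1) for test functions which are odd in $\xi_2$. For even test functions all terms vanish by parity.

The function $W(s,\xi):=\Phi(e^{sA}\xi)$ belongs to $W^1_2((\mathbb R/2\pi\mathbb Z)\times\mathbb R^{n-1})$ and solves $\Delta W+f(W)=0$ in $\mathbb R^n$. Since $\lambda<\lambda_S$, elliptic regularity shows that $W$ is of class $C^2$, is bounded, and tends to zero uniformly as $|\xi|\to\infty$. As $W$ has mean zero in $s$, the function $z(\xi):=\int_0^{2\pi}W^2ds$ satisfies

$$
\Delta z\ge2\int_0^{2\pi}\big((\partial_sW)^2-|W|^{\lambda+1}\big)ds\ge z
$$

for large $|\xi|$. The maximum principle gives $z\le Ce^{-|\xi|}$. Interior estimates for $\Delta W+|W|^{\lambda-1}W=0$ now yield $|W|+|\nabla W|\le Ce^{-|\xi|/2}$. Since $|\nabla f(W)|\le C|\nabla W|$, Schauder estimates give the same bound for $D^2W$. $\square$

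### Twisting the helix from its center

Fix $N\ge2$. For $s\in\mathbb R$ and $a>0$ define

$$
\varrho:=(s^2+a^2)^{1/2},\qquad k:=\varrho^{-N},\qquad
\alpha(s,a):=\int_0^sk(r,a)\,dr,\qquad \alpha_\infty(a):=\int_0^\infty k(r,a)\,dr .
$$

Note that $\alpha_\infty(a)=c_Na^{1-N}$.

Let $G(\zeta)$, $\zeta\in\mathbb R$, be the rotation of the $(\xi_2,\xi_3)$-plane through an angle which depends smoothly on $\zeta$, equals $0$ for $\zeta\le-1$, and equals $\pi$ for $\zeta\ge1$. This requires $n-1\ge3$. The matrix $G(1)=\operatorname{diag}(1,-1,-1,1,\dots,1)$ satisfies $G(1)A=-AG(1)$. We set

$$
R(s,a):=e^{\alpha A}\,G(s/a)\,e^{\alpha_\infty A},\qquad U(x,a):=k^\beta\,\Phi(kRx').\tag{5.2}
$$

The point of this definition is that the two large angles cancel on both sides of the center. Indeed, with $\psi(s,a):=\int_{|s|}^\infty k(r,a)\,dr$, we have

$$
R=e^{\psi A}\quad\text{for }s\le-a,\qquad R=e^{-\psi A}G(1)\quad\text{for }s\ge a.\tag{5.3}
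$$

These formulas also define $R$ and $U$ for $a=0$, $s\ne0$. Near such points, $k$ and $R$ are smooth functions of $(s,a^2)$.

**Lemma 5.2.** *For each $\varrho_0>0$ there is $C$ such that, whenever $0<\varrho\le\varrho_0$,*

$$
|U|+k^{-1}|\nabla_xU|\le Ck^\beta e^{-k|x'|/4},\tag{5.4}
$$

$$
|\partial_aU|+|\Delta U+f(U)|\le Ck^{\beta+1+1/N}e^{-k|x'|/4}.\tag{5.5}
$$

*Proof.* In this range, $k\ge c>0$ and $\varrho^{-1}=k^{1/N}\le Ck$. Each differentiation of a power of $k$ with respect to $s$ or $a$ costs a factor $C/\varrho$.

We first show that

$$
|\partial_aR|\le Ck.\tag{5.6}
$$

If $|s|\ge a$, this follows from (5.3), since $|\partial_a\psi|\le N\int_{|s|}^\infty r^{-N-1}dr=|s|^{-N}\le Ck$. If $|s|\le a$, then $a\le\varrho\le\sqrt2\,a$, and

$$
|\partial_a\alpha|+|\alpha_\infty'|+|\partial_aG(s/a)|\le C(a^{-N}+a^{-1})\le Ck .
$$

Put $\xi:=kRx'$, so that $|\xi|=k|x'|$. By (5.6), $|\partial_a\xi|\le Ck|\xi|$. Since $\partial_s\alpha=k$, we also have

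$$
\partial_s\xi=(kA+M)\xi,\qquad M:=\frac{\partial_sk}{k}\,\mathrm{Id}+\frac1a\,e^{\alpha A}\,(G'G^{-1})(s/a)\,e^{-\alpha A}.
$$

The last term vanishes for $|s|\ge a$. Hence $|M|\le C/\varrho$ and $|\partial_sM|\le Ck/\varrho$. Consequently

$$
\partial_s\xi=kA\xi+O(|\xi|/\varrho),\qquad \partial_s^2\xi=k^2A^2\xi+O(k|\xi|/\varrho).
$$

The decay in (5.1) now gives (5.4) and $|\partial_aU|\le Ck^{\beta+1}e^{-|\xi|/4}$. As $Z^2\Phi=D^2\Phi[A\xi,A\xi]+\nabla\Phi\cdot A^2\xi$, it also gives

$$
\partial_s^2U=k^{\beta+2}(Z^2\Phi)(\xi)+O\big(k^{\beta+1}\varrho^{-1}e^{-|\xi|/4}\big).
$$

Since $R$ is orthogonal and $\lambda\beta=\beta+2$,

$$
\Delta_{x'}U+f(U)=k^{\beta+2}\big(\Delta\Phi+f(\Phi)\big)(\xi).
$$

Adding the last two identities and using the equation in (5.1), we obtain (5.5). $\square$

We shall also need a lower bound. Let $0<a\le1$ and $k_0:=a^{-N}$. For $|s|\le1/k_0\le a$ we have $2^{-N/2}k_0\le k\le k_0$. Integrating first in $x'$, we see that there are constants $C_0,c>0$, independent of $a$, with

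$$
\int_{B_{C_0/k_0}(0)}|U(x,a)|^\lambda\,dx\ge c\,k_0^{\beta+2-n}.\tag{5.7}
$$

### Failure of the a priori bound

Assume now (1.3) and $\lambda>\lambda_d\vee n/(n-2)$. Then we can fix $\gamma$ with

$$
\beta+1<\gamma<\sigma\wedge(n-1).\tag{5.8}
$$

**Theorem 5.3.** *Let $n\ge4$ and $y^0=0$, and assume* (1.3) *and* (5.8)*. Let $t_0\in(0,T)$, and let $N\ge2$ satisfy $1/N\le\gamma-\beta-1$. Then there are $K>0$ and controls $u_\varepsilon\in\mathbb U_d$, $0\le\varepsilon\le1$, with the following properties.*

(i) *We have $|u_\varepsilon(x,t)|\le K|x'|^{-\gamma}$. For $\varepsilon>0$, $u_\varepsilon$ is continuous and has compact support in $\Omega\times(0,T)$. As $\varepsilon\to0$, $u_\varepsilon\to u_0$ in $\mathbb U_d$, and in $C(J,L_q)$ for $1\le q<(n-1)/\gamma$.*

(ii) *For $\varepsilon>0$, the solution $y(u_\varepsilon)$ is classical, exists for all $t\ge0$, and vanishes for $t\ge T$. Nevertheless,*

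$$
\|y(u_\varepsilon)(t_0)\|_{E_\lambda}\to\infty\qquad\text{as }\varepsilon\to0 .
$$

(iii) *We have $t(u_0)=t_0$ and, for $t<t_0$ close to $t_0$,*

$$
\|y(u_0)(t)\|_\infty=\|\Phi\|_\infty\,(t_0-t)^{-2N/(\lambda-1)}.
$$

*In particular, estimate* (3.6) *fails, and the existence time is not upper semicontinuous even in the norm topology of $\mathbb U_d$.*

*Proof.* Choose a smooth function $\chi$ with compact support in $\Omega\times(0,T)$ such that $0\le\chi\le1$ and $\chi=1$ near $(0,t_0)$. Set

$$
a_\varepsilon(t):=\big((t-t_0)^2+\varepsilon^2\big)^{1/2},\qquad V(x,t,\varepsilon):=U(x,a_\varepsilon(t)),
$$

and

$$
y_\varepsilon:=\chi V,\qquad u_\varepsilon:=\partial_ty_\varepsilon-\Delta y_\varepsilon-f(y_\varepsilon).
$$

By (5.2) and (5.3), $V$ is of class $C^2$ in $(x,t,\varepsilon)$ wherever $(s,t-t_0,\varepsilon)\ne0$. We define $u_\varepsilon$ pointwise on this set, where

$$
u_\varepsilon=\chi\big(\partial_tV-\Delta V-f(V)\big)+(\chi-\chi^\lambda)f(V)+(\partial_t\chi-\Delta\chi)V-2\nabla\chi\cdot\nabla V .
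$$

Since $|a_\varepsilon'|\le1$, estimate (5.5) bounds the first term by

$$
Ck^\gamma e^{-k|x'|/4}\le C|x'|^{-\gamma}.
$$

The other terms vanish near $(0,t_0)$. Away from this point we have $\varrho+|x'|\ge c$, so (5.4) shows that they are uniformly bounded. This proves the pointwise estimate in (i).

Let $\kappa:=\sigma-\gamma$. By (2.1) and (5.8), $0<\kappa<1$. Since $\gamma<n-1$, every ball of radius $r$ satisfies

$$
\int_{B_r\cap\{|s|<\eta\}}|x'|^{-\gamma}dx\le C(r\wedge\eta)\,r^{n-1-\gamma}\le C\eta^\kappa r^d,\qquad\eta>0.\tag{5.9}
$$

Taking $\eta=\operatorname{diam}\Omega$, we get $u_\varepsilon\in\mathbb U_d$. For each $\eta>0$, the joint regularity of $V$ shows that $u_\varepsilon\to u_0$ uniformly on $Q\cap\{|s|\ge\eta\}$. Together with (5.9), this gives convergence in $\mathbb U_d$. Convergence in $C(J,L_q)$ follows in the same way, because $|x'|^{-\gamma}\in L_q$.

For $\varepsilon>0$, the function $y_\varepsilon$ is of class $C^2$ and has compact support in $\Omega\times(0,T)$. By uniqueness, $y(u_\varepsilon)=y_\varepsilon$. Likewise, $y(u_0)=y_0$ on $[0,t_0)$. If $a_\varepsilon(t)$ is small and positive, then $\chi(\cdot,t)=1$ on the ball in (5.7). Hence

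$$
\|y_\varepsilon(t)\|_{E_\lambda}^\lambda\ge c\,a_\varepsilon(t)^{-N(\beta+2-\sigma)}.
$$

Since $\sigma<\beta+2$, this proves (ii) and shows that $t(u_0)=t_0$.

Finally, the maximum of $|U(\cdot,a)|$ equals $a^{-N\beta}\|\Phi\|_\infty$. It is attained at a point with $s=0$ and $|x'|=O(a^N)$. This gives the rate in (iii). $\square$

### Problems without optimal controls

Let $X$ be as in Section 4. With $K$ and $u_0$ from Theorem 5.3, consider the box constraint and the cost

$$
\mathbb U_{\rm ad}:=\{u\in L_1(Q):|u|\le K|x'|^{-\gamma}\},\qquad
\mathbb J(\varphi,u):=\|\varphi\|_X+\|u-u_0\|_{\mathcal M(Q)}.\tag{5.10}
$$

**Theorem 5.4.** *Let $n\ge4$ and $y^0=0$. Assume* (1.3) *and $\lambda>\lambda_d\vee n/(n-2)$. Then $\mathbb U_{\rm ad}$ and $\mathbb J$ in* (5.10) *are convex and satisfy* (4.1)–(4.3)*, but problem* (1.2) *has no solution.*

*Proof.* The set $\mathbb U_{\rm ad}$ is convex and $w^*$-closed, and it is bounded in $\mathbb U_d$ by (5.9). Condition (4.2) follows from Fatou's lemma and the $w^*$-lower semicontinuity of the norm. Condition (4.3) holds since $u_\varepsilon\in\mathbb U^G_{\rm ad}$ for $\varepsilon>0$.

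By Theorem 5.3,

$$
\mathbb J\big(y(u_\varepsilon)(T),u_\varepsilon\big)=\|u_\varepsilon-u_0\|_{\mathcal M(Q)}\to0 .
$$

Hence the infimum is zero, and a minimizer would have to equal $u_0$. But $u_0\notin\mathbb U^G_{\rm ad}$. $\square$

**Remarks 5.5.** (i) (Controls in Lebesgue spaces) Let $n\ge4$ and $n/(n-2)<\lambda<\lambda_S$. Then the interval

$$
\frac{n(\lambda-1)}{2\lambda}<q<\frac{(n-1)(\lambda-1)}{\lambda+1}
$$

is nonempty and contained in $(1,2)$. For such $q$, put $\sigma:=n/q$ and choose $\gamma\in(\beta+1,(n-1)/q)$. Then (2.1) and (5.8) hold, and $L_\infty(J,L_q)\hookrightarrow\mathbb U_d$. Thus (1.1) is well posed for all $u\in L_\infty(J,L_q)$, but the a priori bound fails on a compact subset of $C(J,L_q)$. The constraint in (5.10) is then given by a fixed function in $L_q$. An example is $n=5$, $\lambda=2$, $5/4<q<4/3$.

(ii) (Costs without a reference control) Nonexistence also occurs for $\mathbb J(\varphi,u)=\|\varphi\|_X+\|u\|_{\mathcal M(Q)}$. Fix a smooth function $\zeta$ on $Q$ with $\|\zeta\|_{L_1(Q)}=1$, compactly supported at times later than $\operatorname{supp}\chi$. Admit the controls $u+2\eta\zeta$, where

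$$
|u|\le K|x'|^{-\gamma},\qquad \operatorname{supp}u\subset\operatorname{supp}\chi,\qquad \|u-u_0\|_{L_1(Q)}\le\eta\le1 .
$$

They form a convex set satisfying (4.1), and their cost is at least $\|u_0\|_{L_1(Q)}+\eta$. For $u=u_\varepsilon$ and $\eta=\|u_\varepsilon-u_0\|_{L_1(Q)}$ with $\varepsilon$ small, the state is global and its final value tends to zero uniformly. Hence the infimum is $\|u_0\|_{L_1(Q)}$, and only $u_0$ could attain it. $\square$

## 6. Modifications and open cases

### Bounded controls in a lower order term

We say that (1.4), with homogeneous Dirichlet conditions, **has a priori bounds** if the following is true. For all $K,\delta>0$ there is $C$ such that every bounded solution on an interval $[0,\tau]\subset J$, with $\|b\|_\infty\le K$ and $\|v(0)\|_\infty\le K$, satisfies $\|v(t)\|_\infty\le C$ for $t\le\tau-\delta$.

**Theorem 6.1.** *Let $n\ge4$, $n/(n-2)<\lambda<\lambda_S$ and $0\le\theta<\lambda$. Then* (1.4) *has a priori bounds if and only if $\theta\le(\lambda+1)/2$.*

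*If $\theta>(\lambda+1)/2$, then for all $L>0$ and $t_0\in(0,T)$ there is $b\in L_\infty(Q)$ such that the solution with $v(0)=0$ blows up at $t_0$ and*

$$
\|v(t)\|_\infty\ge(t_0-t)^{-L}\qquad\text{for }t<t_0\text{ close to }t_0 .
$$

*Proof.* For $\theta\le(\lambda+1)/2$, the bounds follow from Proposition 3.1.

Let $\theta>(\lambda+1)/2$. Then $2<\beta+1<\theta\beta<\beta+2$ and $\beta+1<n-1$. We can therefore choose $\gamma$ and $\sigma=n-d$ such that

$$
\beta+1<\gamma<\sigma<\theta\beta\wedge(n-1).
$$

Both Theorem 5.3 and Lemma 3.2 apply. Take $N$ as in Theorem 5.3 with $N\beta>L$, and decompose $y(u_\varepsilon)=v_\varepsilon+w_\varepsilon$ as in Lemma 3.2. Then $v_\varepsilon(0)=0$, and $v_\varepsilon$ solves (1.4) with

$$
b_\varepsilon:=\frac{g_\varepsilon}{1+|v_\varepsilon|^\theta},\qquad \|b_\varepsilon\|_\infty\le C,
$$

where $C$ does not depend on $\varepsilon\in[0,1]$. We extend $b_0$ by zero for $t\ge t_0$.

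For $\varepsilon>0$, each $v_\varepsilon$ is bounded on $Q$. Since $\|w_\varepsilon(t_0)\|_{E_\lambda}\le C$, Theorem 5.3(ii) gives $\|v_\varepsilon(t_0)\|_\infty\to\infty$. Thus the a priori bounds fail.

The function $v_0$ is bounded on $\Omega\times[0,\tau]$ for each $\tau<t_0$. Let $t<t_0$ be close to $t_0$ and $k_0:=(t_0-t)^{-N}$. On the ball in (5.7), the mean value of $|y(u_0)(t)|^\lambda$ is at least $ck_0^{\beta+2}$, while that of $|w_0(t)|^\lambda$ is at most $Ck_0^\sigma$. Since $\sigma<\beta+2$, we obtain

$$
\|v_0(t)\|_\infty\ge ck_0^\beta=c\,(t_0-t)^{-N\beta}
$$

for $t$ close to $t_0$. $\square$

### Cases not covered

**Remarks 6.2.** (i) For $n\ge4$ and $d\ge1$, Theorems 3.3, 4.2, 5.3 and 5.4 cover every exponent satisfying (1.3), except $\lambda=\lambda_d$. For $0\le d<1$, they leave open the exponents with $\lambda_d\le\lambda\le n/(n-2)$.

(ii) The sharpness of $\lambda_d$ refers to the whole class $\mathbb U_d$. The controls in Theorem 5.3 are functions concentrating near a segment. We do not know whether they can be replaced by bounded densities on one prescribed manifold.

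(iii) We have no counterexample for $n\le3$. If $n=3$, no rotation of the transversal plane anticommutes with $A$, so the cancellation (5.3) is not available. $\square$
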